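# On the gap between composite and pairwise error exponents: an elementary proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mosonyi, Szilágyi and Weiner showed that any two non-commuting invertible density operators on a finite-dimensional space give rise to state discrimination problems, with one null state and two alternative states, whose Stein, Chernoff and direct exponents are strictly smaller than the worst pairwise ones. Their proof uses the quantum Stein lemma, the quantum Hoeffding bound, and Hiai's theorem on equality in Golden–Thompson type inequalities.

We give a short proof whose only non-elementary input is the trace inequality of Audenaert et al. The null state is built from an eigenvector of the geometric mean of the two given states, and this turns every converse bound into a single-copy operator inequality. With the converse part of Stein's lemma added, the same argument gives the quantitative statements for an arbitrary null state. We also derive all the exponents of their classical infinite-dimensional example from a variance estimate.

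## I. Introduction

In binary i.i.d. state discrimination, one receives $n$ copies of an unknown state and has to decide whether it lies in a set $R$ (the null-hypothesis) or in a set $S$ (the alternative hypothesis). The decay of the two error probabilities is described by the Stein exponent $\mathrm s$, the Chernoff exponent $\mathrm c$, and the direct exponents $\mathrm d_r$. A test for $R$ against $S$ is also a test for each pair of their elements, so each of these exponents satisfies

$$
\mathrm e(R\|S)\le\inf_{\varrho\in R,\,\sigma\in S}\mathrm e(\varrho\|\sigma).\tag{1}
$$

Quantum examples of strict inequality, with continuum many states in one hypothesis, were found in [2, 3]. Mosonyi, Szilágyi and Weiner [1] then showed that (1) can be strict for each of the exponents, with a simple null-hypothesis,

- for a classical system on $[0,1]$ with countably many alternatives [1, Theorem III.3];
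- for a finite-dimensional quantum system with only two alternatives, constructed from an arbitrary pair of non-commuting invertible states $\sigma_1,\sigma_2$ [1, Theorems IV.3, IV.7 and IV.8].

We regard the second result as the main theorem of [1]. It also says that the states can be taken invertible, and that the gap in the trade-off curve can be placed at any prescribed pair of positive rates. Its method was developed further in [4]. Related results have since been obtained for arbitrarily varying alternatives [5] and for alternatives with unknown phases [6]. We know of no simplification of the original proof.

That proof bounds the type II error from below using the geometric mean $G=\sigma_1\#\sigma_2$, and then applies the quantum Stein and Hoeffding theorems to $G$. Strictness comes from Hiai's theorem [7], which implies $2\log G\ne\log\sigma_1+\log\sigma_2$. Four parameters are then tuned, using convexity and semi-continuity properties of the Hoeffding divergence.

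We keep two ideas of [1]: the use of $G$, and the block form of the examples. The new point is that a suitable eigenvector of $G$ gives a state $\varrho$ and a number $\kappa$ with

$$
\varrho\le e^{\kappa}G,\qquad \kappa<\tfrac12\big(D(\varrho\|\sigma_1)+D(\varrho\|\sigma_2)\big).
$$

This is proved by comparing two resolvents. The first inequality passes directly to tensor powers, so no asymptotic converse theorem is needed. The choice of parameters reduces to two scalar inequalities, which we solve explicitly.

Section II fixes the notation and states the two results that we quote. Section III treats the classical example. Sections IV A and IV B prove the quantum theorem, and Section IV C adds its quantitative form for an arbitrary null state. The equality results and the strong converse results of [1] are not considered here.

## II. Background and preliminary results

### A. Error exponents

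All Hilbert spaces are finite-dimensional, and states are density operators. A *test* is an operator $0\le T\le I$. The error probabilities of a test on $n$ copies are

$$
\alpha_n(R|T):=\sup_{\varrho\in R}\operatorname{Tr}\varrho^{\otimes n}(I-T),\qquad
\beta_n(S|T):=\sup_{\sigma\in S}\operatorname{Tr}\sigma^{\otimes n}T .
$$

In Section III, states are probability densities, tests are $[0,1]$-valued measurable functions, and traces are integrals.

A pair $(r,t)$ of non-negative numbers is *achievable* if some sequence of tests satisfies

$$
\liminf_n-\tfrac1n\log\beta_n(S|T_n)\ge r,\qquad \liminf_n-\tfrac1n\log\alpha_n(R|T_n)\ge t .
$$

Let $\mathbb A(R\|S)$ be the set of achievable pairs, and put

$$
\mathrm d_r(R\|S):=\sup\{t:(r,t)\in\mathbb A(R\|S)\},\qquad
\mathrm c(R\|S):=\sup\{r:(r,r)\in\mathbb A(R\|S)\}.
$$

The Stein exponent $\mathrm s(R\|S)$ is the supremum of $\liminf_n-\frac1n\log\beta_n(S|T_n)$ over all test sequences with $\alpha_n(R|T_n)\to0$.

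For a state $\varrho$ and a positive definite operator $B$, we write $D(\varrho\|B):=\operatorname{Tr}\varrho(\log\varrho-\log B)$.

### B. Bounds for simple hypotheses

**Lemma II.1** (Audenaert et al. [8]). *For $A,B\ge0$ and $\theta\in(0,1)$, there is a test $T$ with*
$$\operatorname{Tr}A(I-T)+\operatorname{Tr}BT\le\operatorname{Tr}A^\theta B^{1-\theta}.$$

Applied to $(e^t\varrho)^{\otimes n}$ and $(e^r\sigma)^{\otimes n}$, this gives tests with

$$
e^{nt}\alpha_n(\varrho|T_n)+e^{nr}\beta_n(\sigma|T_n)\le\big(\operatorname{Tr}(e^t\varrho)^\theta(e^r\sigma)^{1-\theta}\big)^n .\tag{2}
$$

Let $\sigma$ be invertible. At $\theta=1$, the function $\theta\mapsto\operatorname{Tr}\varrho^\theta(e^\kappa\sigma)^{1-\theta}$ has value $1$ and derivative $D(\varrho\|\sigma)-\kappa$. Hence

$$
\kappa<D(\varrho\|\sigma)\quad\Longrightarrow\quad\operatorname{Tr}\varrho^\theta(e^\kappa\sigma)^{1-\theta}<1\ \text{ for some }\theta\in(0,1).\tag{3}
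$$

In particular, (2) with $t=0$ and $r=\kappa$ shows that $\mathrm s(\varrho\|\sigma)\ge D(\varrho\|\sigma)$.

The next result is the converse part of the quantum Stein lemma, extended to $\operatorname{Tr}G\neq1$ by rescaling. We use it only in Section IV C.

**Lemma II.2** ([9, 10]). *Let $\omega$ be a state, let $G$ be positive definite, and let $T_n$ be tests with $\operatorname{Tr}\omega^{\otimes n}T_n\to1$. Then $\liminf_n-\frac1n\log\operatorname{Tr}G^{\otimes n}T_n\le D(\omega\|G)$.*

## III. Classical state discrimination

The example, and the tests that attain its exponents, are those of [1, Section III B]. For the converse bounds, we replace the volume estimates used there by the second moment method for mixtures, which is standard in statistics (see, e.g., [11]).

Let $\varrho$ be the uniform density on $[0,1]$, and let $H_k$ be the set of numbers whose $k$-th binary digit is $0$. Put $\sigma_k:=2\cdot\mathbf 1_{H_k}$ and $S:=\{\sigma_k:k\ge1\}$. With $q_k:=6/(\pi^2k^2)$, let $\mathrm e(\varrho\|q)$ denote the exponents defined from the averaged error $\beta_n(q|T):=\sum_kq_k\beta_n(\sigma_k|T)$.

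**Theorem III.1.** *For all $k\ge1$ and $r>0$, the exponents of testing $\varrho$ against $S$, $q$ and $\sigma_k$ are as follows.*

| | $S$ | $q$ | $\sigma_k$ |
|---|---|---|---|
| $\mathrm s$ | $0$ | $\log2$ | $+\infty$ |
| $\mathrm c$ | $0$ | $\frac12\log 2$ | $\log 2$ |
| $\mathrm d_r$ | $0$ | $\max\{\log2-r,0\}$ | $\log 2$ |

**Proof.** Write $\mathbb E$ for the integral over $[0,1]^n$, and $\alpha:=\alpha_n(\varrho|T)=\mathbb E(1-T)$.

Every test satisfies $\alpha\ge2^{-n}(1-\beta_n(\sigma_k|T))$. The test $1-\mathbf 1_{H_k^n}$ has $\alpha=2^{-n}$ and $\beta_n(\sigma_k|T)=0$. This gives the last column.

The functions $\sigma_k^{\otimes n}$ are uncorrelated, with mean $1$ and variance $2^n-1$. Thus $L:=\frac1m\sum_{k\le m}\sigma_k^{\otimes n}$ satisfies $\mathbb E(L-1)^2\le2^n/m$. Since $\mathbb E(1-T)^2\le\alpha$, the Cauchy–Schwarz inequality yields

$$
\frac1m\sum_{k\le m}\beta_n(\sigma_k|T)=1-\alpha-\mathbb E\big[(L-1)(1-T)\big]\ge1-\alpha-\sqrt{2^n\alpha/m}.\tag{4}
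$$

Letting $m\to\infty$ gives $\alpha+\beta_n(S|T)\ge1$, and hence the first column.

If $\alpha\le1/2$, take $m:=1+\lfloor2^{n+4}\alpha\rfloor$. The right-hand side of (4) is then at least $1/4$, so

$$
\beta_n(q|T)\ge\frac{mq_m}{4}\ge\frac1{7(1+2^{n+4}\alpha)} .
$$

Therefore $\mathrm s(\varrho\|q)\le\log2$, and every achievable pair with $r,t>0$ has $r+t\le\log2$.

Conversely, the test that rejects exactly on $\bigcup_{k\le m}H_k^n$ has $\alpha\le m2^{-n}$ and $\beta_n(q|T)\le\sum_{k>m}q_k\le1/m$. With $m=\lceil e^{nr}\rceil$, it achieves $(r,\log2-r)$ for every $0<r<\log2$. This gives the middle column. $\square$

## IV. Quantum state discrimination

### A. An eigenvector of the geometric mean

The *geometric mean* $A\#B$ of positive definite operators [12] is the unique positive definite solution $G$ of

$$
GA^{-1}G=B,\tag{5}
$$

namely $G=A^{1/2}(A^{-1/2}BA^{-1/2})^{1/2}A^{1/2}$. Taking inverses shows that (5) is symmetric in $A$ and $B$. It is also preserved by direct sums, by tensor products, and by multiplying all three operators by a positive number.

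Since $A+B-2G=(A-G)A^{-1}(A-G)\ge0$, and the same holds for tensor powers, any two invertible states $\tau_1,\tau_2$ satisfy

$$
\beta_n(\{\tau_1,\tau_2\}|T)\ge\tfrac12\operatorname{Tr}(\tau_1^{\otimes n}+\tau_2^{\otimes n})T\ge\operatorname{Tr}(\tau_1\#\tau_2)^{\otimes n}T.\tag{6}
$$

This bound is the starting point of [1]. The next lemma is where we depart from that paper.

**Lemma IV.1.** *Let $A,B$ be positive definite with $AB\ne BA$. Then $G:=A\#B$ has a unit eigenvector $v$, with eigenvalue $g$, such that*

$$
\langle v,(\log A+\log B)v\rangle<2\log g .
$$

**Proof.** By (5), $A$ does not commute with $G$. Let $g$ be the smallest eigenvalue of $G$ whose eigenspace $E$ is not invariant under $A$. The eigenspaces of the smaller eigenvalues are invariant under $A$, $G$ and $B$, so we may restrict to the orthogonal complement of their sum. After dividing the three operators by $g$, we may thus assume that $g=1$ and $G\ge I$.

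The operators $A$ and $(A^{-1}+I)^{-1}$ have the same invariant subspaces. Hence there is a unit vector $v\in E$ with $(A^{-1}+I)^{-1}v\notin E$.

For $x>0$, put $X:=A^{-1}+xG^{-2}$ and $Y:=A^{-1}+xI$. Then $X\le Y$, so $X^{-1}\ge Y^{-1}$. Since $B+xI=GXG$ and $Gv=v$,

$$
\langle v,(B+xI)^{-1}v\rangle=\langle v,X^{-1}v\rangle\ge\langle v,Y^{-1}v\rangle=\langle v,(A^{-1}+xI)^{-1}v\rangle .\tag{7}
$$

Equality forces $X^{-1}v=Y^{-1}v=:w$. Then $Xw=Yw$, which means $w\in E$. By the choice of $v$, (7) is therefore strict at $x=1$, and by continuity near $x=1$. The formula

$$\log b=\int_0^\infty\Big(\frac1{1+x}-\frac1{b+x}\Big)dx$$

now gives $\langle v,(\log B)v\rangle<\langle v,(\log A^{-1})v\rangle$. $\square$

**Corollary IV.2.** *Let $\sigma_1,\sigma_2$ be non-commuting invertible states, and let $G:=\sigma_1\#\sigma_2$. There are an invertible state $\varrho$ and a number $\kappa>0$ such that*

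$$
\varrho\le e^\kappa G,\qquad\kappa<\tfrac12\big(D(\varrho\|\sigma_1)+D(\varrho\|\sigma_2)\big).
$$

**Proof.** Take $v$ and $g$ from Lemma IV.1, and put $\kappa:=-\log g$. We have $g<\operatorname{Tr}G\le1$, where the last inequality follows from (6). So $\kappa>0$, and both $|v\rangle\langle v|$ and $G/\operatorname{Tr}G$ satisfy the first inequality. By the lemma, $|v\rangle\langle v|$ satisfies the second. Hence $\varrho:=(1-\varepsilon)|v\rangle\langle v|+\varepsilon G/\operatorname{Tr}G$ works for small $\varepsilon>0$. $\square$

### B. Two alternative hypotheses: Strict inequality for every exponent

Given a state $\varrho$ and invertible states $\sigma_1,\sigma_2$ on $\mathcal H$, with $G:=\sigma_1\#\sigma_2$, define

$$
\hat\varrho:=\tfrac12(\varrho\oplus\varrho),\quad
\hat\sigma_1:=\tfrac12(\sigma_1\oplus\sigma_2),\quad
\hat\sigma_2:=\tfrac12(\sigma_2\oplus\sigma_1),\quad
\hat G:=\tfrac12(G\oplus G)=\hat\sigma_1\#\hat\sigma_2 .
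$$

For probability vectors $p=(p_0,p_1,p_2)$ and $q=(q_0,q_1,q_2)$, define the following operators on $\mathcal H\oplus\mathcal H\oplus\mathbb C\oplus\mathbb C$:

$$
\varrho_p:=p_0\hat\varrho\oplus p_1\oplus p_2,\qquad
\sigma_{j,q}:=q_0\hat\sigma_j\oplus q_1\oplus q_2,\qquad
G_q:=q_0\hat G\oplus q_1\oplus q_2 .
$$

Put $S_q:=\{\sigma_{1,q},\sigma_{2,q}\}$. If $q$ is strictly positive, then $G_q=\sigma_{1,q}\#\sigma_{2,q}$. These are the states of [1], where the weights are parametrized as $p=(\eta\lambda,\eta(1-\lambda),1-\eta)$ and $q=(\nu\mu,\nu(1-\mu),1-\nu)$.

Exchanging the two copies of $\mathcal H$ fixes the null states and swaps the alternatives, so no pairwise quantity depends on $j$. In particular,

$$
D(\hat\varrho\|\hat\sigma_j)=\tfrac12\big(D(\varrho\|\sigma_1)+D(\varrho\|\sigma_2)\big),\qquad j=1,2.\tag{8}
$$

**Theorem IV.3.** *Let $\sigma_1,\sigma_2$ be non-commuting invertible states on a finite-dimensional Hilbert space. There is an invertible state $\varrho$ with the following properties.*

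*(i) $\mathrm s(\hat\varrho\|\{\hat\sigma_1,\hat\sigma_2\})<\mathrm s(\hat\varrho\|\hat\sigma_j)$ for $j=1,2$.*

*(ii) For all $r,t>0$, there are strictly positive probability vectors $p,q$ and a number $0<\gamma<\min\{r,t\}$ such that*

$$
(r-\gamma,t-\gamma)\notin\mathbb A(\varrho_p\|S_q),\qquad(r+\gamma,t+\gamma)\in\mathbb A(\varrho_p\|\sigma_{j,q}),\quad j=1,2.
$$

**Proof.** Take $\varrho$ and $\kappa$ from Corollary IV.2. Then $\hat\varrho\le e^\kappa\hat G$, and $\kappa<D(\hat\varrho\|\hat\sigma_j)$ by (8). Recall that $0\le A\le B$ implies $A^{\otimes n}\le B^{\otimes n}$.

(i) By (6), every test satisfies $1-\alpha_n(\hat\varrho|T)\le e^{n\kappa}\beta_n(\{\hat\sigma_1,\hat\sigma_2\}|T)$. Hence

$$
\mathrm s(\hat\varrho\|\{\hat\sigma_1,\hat\sigma_2\})\le\kappa<D(\hat\varrho\|\hat\sigma_j)\le\mathrm s(\hat\varrho\|\hat\sigma_j).
$$

(ii) By (3), we can fix $\theta\in(0,1)$ with $Q:=\operatorname{Tr}\hat\varrho^{\,\theta}(e^\kappa\hat\sigma_j)^{1-\theta}<1$. Rescale the weights as

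$$x:=e^t(p_0,p_1,p_2),\qquad y:=e^r(e^{-\kappa}q_0,q_1,q_2).$$

Thus $x,y$ range over the non-negative vectors with $x_0+x_1+x_2=e^t$ and $e^\kappa y_0+y_1+y_2=e^r$. Put $c_i:=\min\{x_i,y_i\}$ and

$$
M:=c_0+c_1+c_2,\qquad N:=Q\,x_0^\theta y_0^{1-\theta}+x_1^\theta y_1^{1-\theta}+x_2^\theta y_2^{1-\theta}.
$$

Suppose that $p,q$ are strictly positive. The operator $C:=c_0\hat\varrho\oplus c_1\oplus c_2$ has trace $M$, and satisfies $C\le e^t\varrho_p$ and $C\le e^rG_q$. So, by (6), every test obeys

$$
e^{nt}\alpha_n(\varrho_p|T)+e^{nr}\beta_n(S_q|T)\ge\operatorname{Tr}C^{\otimes n}(I-T)+\operatorname{Tr}C^{\otimes n}T=M^n.\tag{9}
$$

On the other hand, $N=\operatorname{Tr}(e^t\varrho_p)^\theta(e^r\sigma_{j,q})^{1-\theta}$. So, by (2), for each $j$ there are tests with

$$
e^{nt}\alpha_n(\varrho_p|T_n)+e^{nr}\beta_n(\sigma_{j,q}|T_n)\le N^n.\tag{10}
$$

If $N<1<M$, then (9) and (10) give the claim for any positive $\gamma<\min\{r,t,\log M,-\log N\}$.

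It remains to arrange $N<1<M$. This is an open condition on $(p,q)$, so it suffices to satisfy it with zero weights allowed. For $1<m<\min\{e^r,e^t\}$, take

$$
a:=\min\Big\{m,\frac{e^r-m}{e^\kappa-1}\Big\},\qquad x:=(a,\ m-a,\ e^t-m),\qquad y:=(a,\ e^r-ae^\kappa,\ 0).
$$

By the choice of $a$, we have $0\le x_1\le y_1$, and either $x_1=0$ or $x_1=y_1$. In both cases,

$$
M=m>1,\qquad N=m-(1-Q)a .
$$

As $m\searrow1$, the number $a$ tends to a positive limit. Hence $N<1$ when $m$ is close enough to $1$. $\square$

**Corollary IV.4.** *For the states in Theorem IV.3(ii), all $r',r''\in(r-\gamma,r+\gamma)$ and $j=1,2$,*

$$
\mathrm d_{r'}(\varrho_p\|S_q)<t<\mathrm d_{r''}(\varrho_p\|\sigma_{j,q}),
$$

$$
\mathrm d_t(S_q\|\varrho_p)\le r-\gamma<r+\gamma\le\mathrm d_t(\sigma_{j,q}\|\varrho_p).
$$

*If $t=r$, then also $\mathrm c(\varrho_p\|S_q)<r<\mathrm c(\varrho_p\|\sigma_{j,q})$.*

**Proof.** An achievable pair stays achievable when its coordinates are decreased. Exchanging the hypotheses, and replacing $T_n$ by $I-T_n$, exchanges the coordinates. All the claims now follow from the definitions. $\square$

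**Remark IV.5.** A qubit example for the Stein exponent is obtained by direct computation in [1, Remark IV.11]. It consists of

$$\sigma_1=\frac14\begin{pmatrix}3&1\\1&1\end{pmatrix},\qquad\sigma_2=\frac14\begin{pmatrix}1&1\\1&3\end{pmatrix},\qquad\varrho=|v\rangle\langle v|,\quad v=\frac1{\sqrt2}\begin{pmatrix}1\\-1\end{pmatrix}.$$

Here $G=(\sigma_1+\sigma_2)/\sqrt6$, and $v$ is exactly the vector of Lemma IV.1. The two relative entropies agree by symmetry, so the proof of Theorem IV.3(i) applies without doubling the space.

**Remark IV.6.** The non-strict form of Lemma IV.1 also follows from Hansen's operator inequality [13], applied after our normalization to the contraction $G^{-1}$ and the functions $x^s$, $s\searrow0$. It is close in spirit to the Ando–Hiai log-majorization [14]. The advantage of (7) is that the equality case can be read off directly.

### C. Arbitrary null state: The size of the gap

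The Stein bound in [1] is stated for an arbitrary $\varrho$, in terms of

$$
\Lambda:=\log(\sigma_1\#\sigma_2)-\tfrac12(\log\sigma_1+\log\sigma_2).
$$

To recover it, and to extend Theorem IV.3(ii) in the same way, we use Lemma II.2 in place of the inequality $\hat\varrho\le e^\kappa\hat G$. Part (i) below is argued as in [1].

**Proposition IV.7.** *Let $\sigma_1,\sigma_2$ be invertible states, and let $\varrho$ be any state on the same finite-dimensional space.*

*(i) For $j=1,2$,*

$$
\mathrm s(\hat\varrho\|\hat\sigma_j)-\mathrm s(\hat\varrho\|\{\hat\sigma_1,\hat\sigma_2\})\ge D(\hat\varrho\|\hat\sigma_j)-D(\hat\varrho\|\hat G)=\operatorname{Tr}\varrho\Lambda .
$$

*(ii) If $\operatorname{Tr}\varrho\Lambda>0$, then the conclusions of Theorem IV.3(ii) and Corollary IV.4 hold for this $\varrho$.*

**Proof.** (i) By (6) and Lemma II.2, the composite exponent is at most $D(\hat\varrho\|\hat G)=D(\varrho\|G)$. The pairwise exponent is at least $D(\hat\varrho\|\hat\sigma_j)$, and (8) gives the identity.

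(ii) Since $\operatorname{Tr}\hat G\le1$, we can choose $\kappa$ with $0\le D(\hat\varrho\|\hat G)<\kappa<D(\hat\varrho\|\hat\sigma_j)$. Construct $p,q,\gamma$ and $C$ from this $\kappa$ as in the proof of Theorem IV.3(ii). Both (10) and $C\le e^t\varrho_p$ still hold. In place of $C\le e^rG_q$, the state $\omega:=C/M$ satisfies

$$
D(\omega\|G_q)=r-\log M+\frac{c_0}{M}\big(D(\hat\varrho\|\hat G)-\kappa\big)+\sum_{i=0}^2\frac{c_i}{M}\log\frac{c_i}{y_i}\le r-\log M<r-\gamma .
$$

Suppose that tests $T_n$ achieve $(r-\gamma,t-\gamma)$ for $\varrho_p$ against $S_q$. Since $\gamma<\log M$,

$$\operatorname{Tr}\omega^{\otimes n}(I-T_n)\le M^{-n}e^{nt}\alpha_n(\varrho_p|T_n)\to0.$$

Then (6) and Lemma II.2 give $r-\gamma\le D(\omega\|G_q)$, a contradiction. $\square$

**Remark IV.8.** For non-commuting $\sigma_1,\sigma_2$, Lemma IV.1 shows that $\lambda_{\max}(\Lambda)>0$. The lower bound in (i) equals $\lambda_{\max}(\Lambda)$ for a suitable pure $\varrho$, and comes arbitrarily close to it for invertible $\varrho$. In the 2020 preprint of [1], the difference of the two relative entropies is printed as $2\operatorname{Tr}\varrho\Lambda$. By (8), the factor $2$ should be omitted.

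## V. Conclusion

The strict inequality for two alternatives comes from a single-copy fact. Some eigenvector of $\sigma_1\#\sigma_2$ has an eigenvalue $g$ such that $-\log g$ is smaller than the average of its relative entropies to $\sigma_1$ and $\sigma_2$. Once this is known, the Stein case is immediate, and the Chernoff and direct cases follow together from the finite-copy bounds (9) and (10). Like the original argument, ours gives only upper bounds on the composite quantum exponents and does not determine their exact values.
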